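\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=2.54cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Online Optimization without Duality:\\ Optimal Regret under Hard Integer and Nonconvex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scheduling a flexible device leads to sequential optimization problems in which the constraints are known and must hold exactly, while the cost of each of the $T$ stages is revealed only when that stage starts. Known near-optimality guarantees need convexity, packing constraints, or a large slack. We show that none of these is necessary. Suppose that the stage costs lie in $[0,1]$ and are independent, with unknown and different distributions, and that two past instances are available. For every finite feasible set, we give an online algorithm that is always feasible and whose expected cost exceeds the hindsight optimum by at most $4\sqrt{T\ln N}$. Here $N$ is the number of different ways in which a set of stages can constrain the others. For every separable integer program with $m$ coupling equations or inequalities and coefficients of size at most $\Delta$, the regret is thus $O(\sqrt{mT\log(\Delta T)})$, even if the duality gap is linear in $T$. For convex programs, we obtain exact feasibility with only logarithmic dependence on the conditioning. These rates are optimal for large coefficients and small feasibility margins respectively, even if the distributions are known. The key step is to show that, on a random half of the stages, the hindsight optimum reveals little about the future.
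\end{abstract}

\section{Introduction}

\subsection{Sequential decisions under hard coupling constraints}

An electric vehicle must receive a given amount of energy before it leaves. The cost of charging in a time interval depends on the consumption of the neighborhood, which is learned only when the interval starts. The demand has to be met whatever that consumption turns out to be. Moreover, a charger may support only a few rates, so that the problem need not be convex.

Schoot Uiterkamp, Gerards, and Hurink~\cite{ODDO} proposed Online Duality-Driven Optimization (ODDO) for convex problems of this type. They observe that the optimal Lagrange multipliers contain everything that one stage needs to know about the others. They therefore predict these few numbers from past instances instead of forecasting the data, and they restrict each decision so that a feasible completion remains. Their guarantee covers submodular constraints, increasing costs, and one-sided prediction errors. They ask for a wider class of problems with good online solutions, for a general way to obtain predictions, and for extensions to nonconvex costs and integer variables~\cite[Sections~4.4, 5.3, and~5.4]{ODDO}.

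Behind these questions lies a general thesis: \emph{a problem with few coupling constraints can be solved online almost as well as in hindsight, with exact feasibility, from a few similar past instances}. In this article, we prove this thesis and determine the optimal rate. It turns out not to depend on duality.

\subsection{Existing approaches}

The sharpest results concern online packing, where doing nothing is always feasible. Dual methods give $O(\sqrt T)$ regret for identically distributed stages~\cite{BLM}. For non-identical distributions, one sample per stage gives $\tilde O(\sqrt T)$ regret for a single resource~\cite{BKMSW} and a $(1-\epsilon)$-approximation for $m$ resources with large budgets~\cite{GSW}. Faw, Singla, and Wang~\cite{FSW} reduce the required budgets to $O(\epsilon^{-2}\log(m/\epsilon))$. They also treat mixed packing and covering constraints, which they satisfy approximately. Smaller regret is possible with finitely many request types~\cite{VB} or under regularity conditions~\cite{XSGYJ}.

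A second line of work allows general convex coupling constraints~\cite{AD,CGLW,CSCM}. For example, Chen, G\"unl\"uk, Lodi, and Wang~\cite{CGLW} allow nonconvex stage decisions. For random arrival order and a constant slack per stage, they obtain $O(\sqrt T)$ regret and $O(\sqrt T)$ constraint violation.

Both lines are built on a convex relaxation. For integer programs with equations, its value can be far from the optimum, and a small violation can be very costly to repair. Prophet inequalities for arbitrary downward-closed constraints~\cite{Rubinstein} go beyond such relaxations, but lose polylogarithmic multiplicative factors.

\subsection{Our contribution}

Our main result, Theorem~\ref{th_main}, turns an exact offline solver for any finite feasible set into an online algorithm. As in ODDO, the prediction is low-dimensional. However, it consists of quantities instead of prices: we split the stages at random into two halves, and each half must consume exactly what it consumed in the optimal solution of a past instance. The approach has the following properties.
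\begin{enumerate}
\item It requires no convexity, monotonicity, null action, or slack, and its output is feasible for every realization of the costs.
\item For costs in $[0,1]$ and $m$ integer constraints with coefficients of size at most $\Delta$, the regret is at most $4\sqrt{mT\ln(2\Delta T+1)}$ (Corollary~\ref{col_int}). To our knowledge, this bound on the value of perfect information is new even for known distributions.
\item For the convex problem of~\cite{ODDO} under Slater's condition, the regret is $O(\sqrt{mT\log(T/\gamma)})$, where $\gamma$ is a feasibility margin (Corollary~\ref{col_convex}). In contrast, ODDO can have linear regret for $m=1$ and $\gamma\geq 1/T$, however its multiplier is computed from the past.
\item These two bounds are optimal up to a constant factor for $\Delta\geq T$ and $\gamma\leq 1/T$, whenever they improve on the trivial bound $T$ (Theorem~\ref{th_lower}).
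\item With a third past instance, the result extends to costs that are correlated over time, such as those driven by a mixing Markov chain (Theorem~\ref{th_dep}).
\end{enumerate}
For packing problems with large budgets, the results cited above remain preferable, both in their dependence on $m$ and in their running time.

We use several known ideas. That an independent sequence can be steered into an event of probability $e^{-k}$ by $O(\sqrt{kT})$ sequential changes goes back to Marton's coupling~\cite{Marton}; see~\cite{EMM} for an algorithmic version and~\cite{Mikkelsen} for related arguments on online algorithms with advice. Our resampling step is a Metropolis--Hastings step~\cite{Hastings}. We measure information about a choice between paired samples as Steinke and Zakynthinos do~\cite{SZ}. Offline optima of reshuffled samples are also used by Cristi and Zhang~\cite{CZ}, and random partitions of a sample by Ghuge, Singla, and Wang~\cite{GSW}. What these tools do not provide is a reason why the optimum of an arbitrary integer program can be followed online. This is the content of Lemma~\ref{lemma_info}, whose proof uses a symmetry familiar from sampling lemmas~\cite{KKT}.

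Section~\ref{sec_frame} presents the algorithm and Section~\ref{sec_analysis} its analysis. Section~\ref{sec_appl} contains the applications and the lower bound. Section~\ref{sec_disc} treats extensions and limitations, and Section~\ref{sec_concl} concludes.

\section{The framework}
\label{sec_frame}

\subsection{Problem formulation}

Let $\cT:=\{1,\ldots,T\}$. We are given decision sets $\cC^t$ and a nonempty feasible set $\cF\subseteq\cC:=\cC^1\times\cdots\times\cC^T$. An \emph{instance} is a sequence $f=(f^t)_{t\in\cT}$ of functions $f^t:\cC^t\to\mathbb R$, and its optimal value is
\[
\OPT(f):=\min_{x\in\cF}\ \sum_{t\in\cT}f^t(x^t).
\]
The leading case is that of~\cite{ODDO}, in which $\cF$ consists of all $x\in\cC$ with
\begin{equation}
\sum_{t\in\cT}g^t_j(x^t)\leq0,\quad j\in\mathcal M,\qquad\qquad
\sum_{t\in\cT}h^t_k(x^t)=0,\quad k\in\mathcal L.
\label{eq_P}
\end{equation}
In this case, we let $m:=|\mathcal M|+|\mathcal L|$ and collect the constraint functions of stage $t$ in $u^t:\cC^t\to\mathbb R^m$.

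Unless stated otherwise, each $\cC^t$ is finite and carries an arbitrary total order. We denote the lexicographically smallest optimal solution of $f$ by $X(f)=(X^t(f))_{t\in\cT}$. For $\cA\subseteq\cT$, we write $x^{\cA}:=(x^t)_{t\in\cA}$ and $\cA_{<t}:=\cA\cap\{1,\ldots,t-1\}$.

An online algorithm receives two past instances $p$ and $q$ in advance. At stage $t$, it observes $f^t$ and irrevocably chooses $\hat x^t$. Its \emph{regret} is $\E[\sum_t f^t(\hat x^t)-\OPT(f)]$. We formalize the similarity of past and present as follows.

\begin{assumption}
All costs are integrable, and the joint distribution of $(p,q,f)$ does not change when the three functions $p^t,q^t,f^t$ of any one stage are permuted.
\label{ass}
\end{assumption}

The invariance holds if all $3T$ functions are independent and those of stage $t$ share an unknown distribution, which may depend arbitrarily on $t$. It also holds if this is true conditionally on a common hidden variable, such as the season. We measure the amount of uncertainty by
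\[
V:=\sum_{t\in\cT}\E\Big[\big(p^t(X^t(f))-f^t(X^t(f))\big)_+^2\Big]
\quad\leq\quad
\bar V:=\sum_{t\in\cT}\E\|p^t-f^t\|_\infty^2 .
\]
For costs in $[0,1]$, both quantities are at most $T$. The algorithm does not need to know them.

\subsection{Summaries of partial solutions}

The following notion takes over the role of the dual space.

\begin{definition}
A \emph{summary} of $\cF$ is a family of functions $w_{\cA}$ on $\cC$, one for each $\cA\subseteq\cT$, where $w_{\cA}(x)$ depends only on $x^{\cA}$ and
\begin{enumerate}
\item[(i)] the value $w_{\cT}(x)$ determines whether $x\in\cF$;
\item[(ii)] if $x$ and $y$ agree outside $\cA$ and $w_{\cA}(x)=w_{\cA}(y)$, then $w_{\mathcal B}(x)=w_{\mathcal B}(y)$ for all $\mathcal B\supseteq\cA$.
\end{enumerate}
Its \emph{size} is $N:=\max_{\cA}|\{w_{\cA}(x)\mid x\in\cF\}|$.
\label{def_summary}
\end{definition}

Thus, replacing a part of a feasible solution by one with the same summary preserves feasibility. For the constraints~\eqref{eq_P}, we take the total consumption $w_{\cA}(x):=\sum_{t\in\cA}u^t(x^t)$. For a general set $\cF$, we can let $w_{\cA}(x)$ be the set of feasible completions of $x^{\cA}$. Then $\log_2N$ is essentially the one-way communication complexity of deciding feasibility under the worst partition of the stages.

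Like a multiplier, a summary shields a set of stages from the costs of the other stages:

\begin{lemma}
The partial solution $X^{\cA}(f)$ is determined by $f^{\cA}$ and $w_{\cA}(X(f))$.
\label{lemma_local}
\end{lemma}
\begin{proof}
Among the partial solutions on $\cA$ with summary $w_{\cA}(X(f))$, let $y$ be the lexicographically smallest minimizer of $\sum_{t\in\cA}f^t(y^t)$. If $y\neq X^{\cA}(f)$, then substituting $y$ into $X(f)$ gives a feasible solution that is either cheaper, or equally cheap and lexicographically smaller. This contradicts the definition of $X(f)$.
\end{proof}

\subsection{Solution approach}

We split $\cT$ into two halves by independent fair coin flips. Each half $\cA$ maintains its own \emph{scenario} $a$ and \emph{spare instance} $b$, initially $p$ and $q$, and follows the optimal solution of its scenario. At a stage $t\in\cA$, the half is committed to the \emph{record}
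\[
R_t(a):=\big(w_{\cA}(X(a)),\ X^{\cA_{<t}}(a)\big),
\]
which consists of its promised summary and its earlier decisions.

We would like to replace $a^t$ by the observed function $f^t$, but this may change the record. We therefore allow the future of the scenario to change as well. For a function $\phi$ on $\cC^t$ and a set $Z\subseteq\{t+1,\ldots,T\}$, let $a[\phi,Z]$ be the instance obtained from $a$ by using $\phi$ at stage $t$ and $b^s$ at each stage $s\in Z$. The changes that preserve the record are
\[
\cZ(\phi):=\{Z\subseteq\{t+1,\ldots,T\}\mid R_t(a[\phi,Z])=R_t(a)\}.
\]
Note that $\emptyset\in\cZ(a^t)$. Algorithm~\ref{alg} gives the resulting procedure. If the update in Line~\ref{line_move} is not carried out, we call stage $t$ \emph{rejected}. In Section~\ref{sec_time}, we show how to avoid enumerating all sets $Z$.

\begin{algorithm}[ht]
\caption{Online optimization from two past instances.}
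\label{alg}
\begin{algorithmic}[1]
\STATE Draw $\cS\subseteq\cT$ uniformly at random; the halves are $\cS$ and $\cT\setminus\cS$
\STATE Give each half its own copy $(a,b):=(p,q)$
\FOR{$t=1,\ldots,T$}
\STATE Observe $f^t$ and consider the copy $(a,b)$ of the half that contains $t$
\STATE \label{line_move} With probability $\min\{1,|\cZ(f^t)|/|\cZ(a^t)|\}$: draw $Z$ uniformly from $\cZ(f^t)$, set $a^t:=f^t$, and exchange $a^s$ and $b^s$ for all $s\in Z$
\STATE $\hat x^t:=X^t(a)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{An illustrative example}

A vehicle must charge in exactly one of three intervals. The past prices are $p=(5,3,6)$ and $q=(2,7,4)$, and the coins give $\cS=\{1,2\}$. Since $X(p)=(0,1,0)$, the half $\cS$ must do the charging. At stage~1, the four possible futures are $(3,6)$, $(3,4)$, $(7,6)$, and $(7,4)$. With the scenario price~5, the cheapest interval lies in $\cS$ for the first three, so $|\cZ(a^1)|=3$.

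If the observed price is~1, then all four futures preserve the record. The price is accepted and the vehicle charges immediately. If the observed price is~8, then only the first two futures preserve the record and the price is accepted with probability $2/3$. Accepted or not, the vehicle then waits and charges at stage~2.

\section{Motivation and analysis}
\label{sec_analysis}

We first explain why multipliers cannot give a general guarantee. We then bound the regret and the running time.

\subsection{Limits of Lagrange multipliers}
\label{sec_limits}

Consider the single constraint
\begin{equation}
x^1-\frac1{T-1}\sum_{t=2}^Tx^t=0.
\label{eq_example}
\end{equation}
For binary variables, only the two constant vectors are feasible. Let $T$ be odd, let $f^1=0$, and let the other costs alternate between $x$ and $1-x$. The optimum is $(T-1)/2$, whereas the convex relaxation has value~0. Hence no comparison with the Lagrangian dual can prove sublinear regret for integer programs.

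Multipliers can also fail under strong duality. Take~\eqref{eq_example} with $\cC^t=[-1,1]$, with $f^1(x)=(x-\zeta)^2/4$ for a uniformly random sign $\zeta$, and with $f^t(x)=x^2$ for $t\geq2$. The zero vector shows that $\OPT\leq1/4$. Every $x^1\in[-1,1]$ has a feasible completion, so ODDO with prediction $\hat\lambda$ chooses the minimizer of $f^1(x)+\hat\lambda x$ on $[-1,1]$. This is the point of $[-1,1]$ nearest to $\zeta-2\hat\lambda$. For every $\hat\lambda$, at least one of the two signs gives $|\hat x^1|=1$, which forces $|\hat x^t|=1$ for all $t$. Thus, every prediction that is independent of $\zeta$ leads to regret at least $(T-1)/2-1/4$. Corollary~\ref{col_convex} gives regret $O(\sqrt{\log T})$ on this instance.

\subsection{The regret bound}

\begin{theorem}
Let $\cF$ have a summary of size $N$. The output of Algorithm~\ref{alg} is feasible for all $p$, $q$, and $f$. Under Assumption~\ref{ass}, its regret is at most
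\[
4\sqrt{V\ln N}.
\]
In particular, for costs in $[0,1]$, its regret is at most $4\sqrt{T\ln N}$.
\label{th_main}
\end{theorem}

The proof rests on three lemmas. Lemma~\ref{lemma_info} shows that, for a random half, the record says little about the cost of the next stage. Lemma~\ref{lemma_stat} shows that each scenario is at all times distributed like a genuine instance, so that following its optimum costs the right amount. Lemma~\ref{lemma_reject} combines the two to show that rejections are rare.

We write $H$ and $I$ for entropy and mutual information in nats. We use their standard properties and Pinsker's inequality $\mathrm{KL}(P\|Q)\geq2\,\TV(P,Q)^2$; see~\cite{CT}.

\begin{lemma}
Fix two instances $\alpha_0$ and $\alpha_1$. Let $\sigma^1,\ldots,\sigma^T$ be independent bits, and let $\alpha_\sigma$ be the instance that takes stage $t$ from $\alpha_{\sigma^t}$. With $X:=X(\alpha_\sigma)$, define for each fixed set $\cA$
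\[
i_t(\cA):=I\big(\sigma^t;\ w_{\cA}(X),X^{\cA_{<t}}\ \big|\ \sigma^{<t}\big).
\]
Then the average of $\sum_{t\in\cA}i_t(\cA)$ over all $\cA\subseteq\cT$ is at most $2\ln N$.
\label{lemma_info}
\end{lemma}
\begin{proof}
Write $W:=w_{\cA}(X)$ and $Y_t:=(\sigma^{<t},X^{\cA_{<t}})$, and note that $H(W)\leq\ln N$. By the chain rule, $i_t(\cA)=j_t(\cA)+k_t(\cA)$, where
\[
j_t(\cA):=I(\sigma^t;X^{\cA_{<t}}\mid\sigma^{<t}),\qquad k_t(\cA):=I(\sigma^t;W\mid Y_t).
\]
Since $Y_{t+1}$ determines $(Y_t,\sigma^t)$, we have $0\leq k_t(\cA)\leq H(W\mid Y_t)-H(W\mid Y_{t+1})$ for all $t\in\cT$. Hence $\sum_{t\in\cA}k_t(\cA)\leq\ln N$.

We bound $j_t(\cA)$ first for the stages \emph{outside} $\cA$. By Lemma~\ref{lemma_local}, $X^{\cA}$ is a function of $(\sigma^{\cA},W)$. For $t\notin\cA$, the bit $\sigma^t$ is independent of $(\sigma^{\cA},\sigma^{<t})$. Therefore,
\[
j_t(\cA)\leq I(\sigma^t;\sigma^{\cA},W\mid\sigma^{<t})
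=H(W\mid\sigma^{\cA},\sigma^{<t})-H(W\mid\sigma^{\cA},\sigma^{\leq t}).
\]
The last expression vanishes for $t\in\cA$ and telescopes over $\cT$. It follows that $\sum_{t\notin\cA}j_t(\cA)\leq\ln N$.

Finally, the number $j_t(\cA)$ depends on $\cA$ only through $\cA_{<t}$. For a uniformly random set $\cA$, the event $t\in\cA$ has probability $1/2$ and is independent of $\cA_{<t}$. Consequently,
\[
\E_{\cA}\sum_{t\in\cA}j_t(\cA)=\E_{\cA}\sum_{t\notin\cA}j_t(\cA)\leq\ln N.\qedhere
\]
\end{proof}

For the analysis, we give each half a third instance $c$, initially $f$. When Line~\ref{line_move} sets $a^t:=f^t$, we store the old $a^t$ in $c^t$. Since $c^t=f^t$ until stage $t$, this is an exchange of $a^t$ and $c^t$. The algorithm therefore only permutes the three functions of each stage.

By Assumption~\ref{ass}, applying independent uniformly random permutations to the triples $(p^t,q^t,f^t)$ does not change their joint distribution. We do so and condition on the original triples. In the next two lemmas, each stage thus has three fixed, labeled functions. An \emph{arrangement} is one of the $6^T$ ways to distribute them over $(a,b,c)$, and the initial arrangement is uniform.

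\begin{lemma}
Conditionally on $\cS$, the arrangement of each half is uniformly distributed before and after every stage.
\label{lemma_stat}
\end{lemma}
\begin{proof}
A stage of the other half changes nothing. For a stage $t$ of the half under consideration, it suffices to show that the transition matrix is symmetric.

Consider an arrangement $\omega$ with $a^t=\phi$ and $c^t=\psi$. Each $Z\in\cZ(\psi)$ is selected with probability
\begin{equation}
\frac1{\max\{|\cZ(\phi)|,|\cZ(\psi)|\}},
\label{eq_sym}
\end{equation}
and distinct sets $Z$ lead to distinct arrangements $\omega'\neq\omega$. The arrangement $\omega'$ has the same record as $\omega$, and the roles of $\phi$ and $\psi$ are reversed. Its families $\cZ(\phi)$ and $\cZ(\psi)$ arise from those of $\omega$ by taking the symmetric difference of each member with $Z$. Hence their cardinalities are unchanged, and $Z$ belongs to the new family $\cZ(\phi)$. Selecting $Z$ in $\omega'$ leads back to $\omega$ and again has probability~\eqref{eq_sym}.
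\end{proof}

\begin{lemma}
Let $\rho_t:=(1-|\cZ(f^t)|/|\cZ(a^t)|)_+$ be the conditional probability that stage $t$ is rejected. Then $\sum_{t\in\cT}\E[\rho_t^2]\leq16\ln N$.
\label{lemma_reject}
\end{lemma}
\begin{proof}
Fix a half $\cA$ and a stage $t\in\cA$. By Lemma~\ref{lemma_stat}, the arrangement before stage $t$ is uniform. The map $\phi\mapsto\cZ(\phi)$ depends on neither $b^t$ nor $c^t$. Hence the distribution of $\rho_t$ does not change if we replace $f^t=c^t$ by $b^t$ in its definition, and we do so.

At each stage $s$, list $a^s$ and $b^s$ in the order of their labels as $\alpha_0^s$ and $\alpha_1^s$. Then $a=\alpha_\sigma$, where $\sigma$ is uniform and independent of $\alpha:=(\alpha_0,\alpha_1)$. The distribution of $\alpha$ depends on neither $t$ nor $\cA$. Given $\alpha$ and $\sigma^{<t}$, let $P_0$ and $P_1$ be the distributions of $R:=R_t(a)$ conditionally on $\sigma^t=0$ and $\sigma^t=1$ respectively. By the definition of $\cZ$,
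\[
|\cZ(a^t)|=2^{T-t}P_{\sigma^t}(R),\qquad|\cZ(b^t)|=2^{T-t}P_{1-\sigma^t}(R).
\]
A value $r$ of $R$ contributes to $\rho_t$ only if $\sigma^t$ selects the larger of $P_0(r)$ and $P_1(r)$. Therefore,
\begin{equation}
\E[\rho_t^2\mid\alpha,\sigma^{<t}]
=\frac12\sum_r\frac{(P_0(r)-P_1(r))^2}{\max\{P_0(r),P_1(r)\}}
\leq\sum_r\frac{(P_0(r)-P_1(r))^2}{P_0(r)+P_1(r)}=:D(P_0,P_1).
\label{eq_rho}
\end{equation}
Under the same conditioning, apply Pinsker's inequality to the distribution of $\sigma^t$ given $R=r$. This shows that the mutual information between $\sigma^t$ and $R$ is at least
\[
\sum_r\frac{P_0(r)+P_1(r)}2\cdot2\left(\frac{P_0(r)}{P_0(r)+P_1(r)}-\frac12\right)^2=\frac14D(P_0,P_1).
\]
Thus $\E[D(P_0,P_1)\mid\alpha]\leq4\,i_t(\cA)$. Each of the two halves is a uniformly random subset of $\cT$, so Lemma~\ref{lemma_info} yields
\begin{equation}
\sum_{t\in\cT}\E[\rho_t^2]\leq\sum_{t\in\cT}\E[D(P_0,P_1)]\leq2\cdot4\cdot2\ln N,
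\label{eq_total}
\end{equation}
where $P_0$ and $P_1$ refer in each term to stage $t$ and its half.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_main}]
Every update of a half $\cA$ preserves its record. Hence its final scenario $a$ satisfies $\hat x^{\cA}=X^{\cA}(a)$ and $w_{\cA}(X(a))=w_{\cA}(X(p))$. Starting from $X(p)\in\cF$, we substitute first $\hat x^{\cS}$ and then $\hat x^{\cT\setminus\cS}$. Both substitutions preserve feasibility by Definition~\ref{def_summary}, so $\hat x\in\cF$.

For the regret, let $a$ and $\tilde a$ be the scenario of the half containing $t$ just before and just after stage $t$. If the stage is accepted, then $f^t=\tilde a^t$. Otherwise, $\tilde a=a$. In both cases $\hat x^t=X^t(\tilde a)$, so that
\[
\E[f^t(\hat x^t)]=\E[\tilde a^t(X^t(\tilde a))]+\E\big[\rho_t\cdot\big(c^t(X^t(a))-a^t(X^t(a))\big)\big],
\]
where $c^t=f^t$ is taken before the stage. By Lemma~\ref{lemma_stat}, $\tilde a$ is distributed as $f$, and $(a,c^t)$ is distributed as $(f,p^t)$. The first terms therefore sum over $t$ to $\E[\OPT(f)]$. By the Cauchy--Schwarz inequality and Lemma~\ref{lemma_reject}, the second terms sum to at most $\sqrt{16\ln N}\sqrt V$.
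\end{proof}

\subsection{Running time}
\label{sec_time}

It is enough to examine a small random family of futures.

\begin{proposition}
Let $N\geq2$ and $d:=\lceil\log_2(TN^2)\rceil$. At each stage $t$, draw $d$ independent uniform subsets of $\{t+1,\ldots,T\}$, and allow in $\cZ(\cdot)$ only the sets that they generate under symmetric difference. This variant solves at most $4TN^2$ offline problems per stage, is always feasible, and has regret at most $11\sqrt{V\ln N}$ under Assumption~\ref{ass}.
\label{prop_time}
\end{proposition}
\begin{proof}
See Appendix~\ref{app_time}.
\end{proof}

Here, as in Theorem~\ref{th_main}, $N$ may be any upper bound on the size of the summary.

\section{Applications and optimality}
\label{sec_appl}

Assumption~\ref{ass} is in force throughout this section.

\subsection{Integer programs}

\begin{corollary}
Let $\cF$ be given by~\eqref{eq_P}, where each $u^t$ takes values in $\{-\Delta,\ldots,\Delta\}^m$. For arbitrary cost functions, Algorithm~\ref{alg} is always feasible and has regret at most $4\sqrt{mV\ln(2\Delta T+1)}$.
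\label{col_int}
\end{corollary}
\begin{proof}
Every partial sum lies in $\{-\Delta T,\ldots,\Delta T\}^m$.
\end{proof}

The offline problems can be solved by dynamic programming over these partial sums. For fixed $m$, the variant of Proposition~\ref{prop_time} thus runs in time polynomial in $T$, $\Delta$, and $\max_t|\cC^t|$.

The horizon can disappear from the bound altogether. If the constraints read $\sum_tu^t(x^t)=B$ with nonnegative integer vectors $u^t(x^t)$, then $N\leq\prod_j(B_j+1)$. For example, let the edges of any $n$-vertex graph arrive with independent costs in $[0,1]$, and suppose that we must select a $k$-regular spanning subgraph, which we assume to exist. Only the edges of the optimal solution contribute to $V$, so $V\leq nk/2$ and the regret is at most $n\sqrt{8k\ln(k+1)}$. The loss per selected edge tends to zero as $k$ grows, for every graph and every fixed arrival order.

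\subsection{Continuous programs}

Now let $\cF\neq\emptyset$ be given by~\eqref{eq_P} with compact sets $\cC^t$ in Euclidean spaces, continuous costs with values in $[0,1]$, and continuous functions $u^t:\cC^t\to[-1,1]^m$. Without any convexity, the violation can be made polynomially small at the price of a logarithm.

\begin{corollary}
For each $\delta\in(0,1]$, there is an online algorithm that never violates a constraint of~\eqref{eq_P} by more than $\delta$ and has regret at most $4\sqrt{m\bar V\ln(4T^2/\delta)}$.
\label{col_real}
\end{corollary}
\begin{proof}
For $z\in(\delta/T)\mathbb Z^m$, let $\cC^t(z):=\{x\in\cC^t\mid\|u^t(x)-z\|_\infty\leq\delta/(2T)\}$. We define a finite problem whose decisions at stage $t$ are the points $z$ with $\cC^t(z)\neq\emptyset$. Such a decision costs $\min_{x\in\cC^t(z)}f^t(x)$ and is implemented by a minimizer. We call $(z^t)_{t\in\cT}$ feasible if $\sum_tz^t$ satisfies each constraint up to $\delta/2$.

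Rounding an optimal solution shows that the finite problem has optimal value at most $\OPT(f)$. Conversely, the implementation of any of its feasible solutions has violation at most $\delta$. The finite problem inherits Assumption~\ref{ass}, and $\bar V$ does not increase. Each coordinate of a partial sum is a multiple of $\delta/T$ of absolute value at most $T+\delta/2$. Hence $N\leq(2T^2/\delta+T+1)^m\leq(4T^2/\delta)^m$, and Theorem~\ref{th_main} applies.
\end{proof}

In the convex setting of~\cite{ODDO}, the violation can be removed. Let the sets $\cC^t$ and the functions $f^t$ and $g^t_j$ be convex, and let the functions $h^t_k$ be affine. Write the equations as $Ax=v$, where $A$ has full row rank and its columns are ordered by stage. Scan the columns from last to first, and keep each one that is linearly independent of those already kept. Let $G$ be the right inverse of $A$ whose nonzero rows correspond to the kept columns.

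We say that the problem has \emph{margin} $\gamma\in(0,1]$ if there is a point $x_0$ with $Ax_0=v$ such that, whenever $\|r\|_\infty\leq\gamma$, the point $x_0+Gr$ lies in $\cC$ and satisfies each inequality of~\eqref{eq_P} with slack at least $\gamma$. Some positive margin exists under Slater's condition, i.e., if a feasible point in the interior of $\cC$ satisfies the inequalities strictly. Note that $\gamma$ is a slack over the entire horizon and not a slack per stage.

\begin{corollary}
For a convex problem with margin $\gamma$, there is an online algorithm that is always feasible and has regret at most $1+4\sqrt{m\bar V\ln(4T^3/\gamma)}$.
\label{col_convex}
\end{corollary}
\begin{proof}
Let $y$ be the output of the algorithm of Corollary~\ref{col_real} for $\delta:=\gamma/T$, and set
\[
z:=x_0-(T-1)GA(y-x_0),\qquad\hat x:=\Big(1-\frac1T\Big)y+\frac1Tz.
\]
Column $i$ of $A$ is spanned by the kept columns with index at least $i$. Hence $GA$ is lower triangular, and $\hat x^t$ can be computed from $y^1,\ldots,y^t$.

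Since $AG$ is the identity, $A\hat x=v$. Since $\|(T-1)A(y-x_0)\|_\infty\leq\gamma$, the point $z$ lies in $\cC$ and has slack at least $\gamma$. By convexity, $\hat x\in\cC$ and the left-hand side of each inequality at $\hat x$ is at most $(1-1/T)\delta-\gamma/T\leq0$. Finally, convexity gives $f^t(\hat x^t)\leq f^t(y^t)+1/T$ for each $t$.
\end{proof}

The convex example of Section~\ref{sec_limits} has $\bar V=1/2$ and margin $1/(T-1)$, which gives the bound claimed there.

\subsection{A matching lower bound}

The logarithms of $\Delta$ and $1/\gamma$ cannot be removed, however many past instances are available.

\begin{theorem}
There is a constant $\kappa>0$ with the following property. For all integers $m,\Delta\geq1$ and $T\geq4$, there is a problem with $\cC^t=\{-1,0,1\}$, at most $m$ homogeneous linear equations with coefficients in $\{0,\ldots,\Delta\}$, and independent costs in $[0,1]$, on which every always feasible online algorithm has regret at least
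\[
\kappa\min\big\{T,\sqrt{mT\ln(2\Delta)}\big\},
\]
even if it knows the distributions. The same bound holds for a convex problem with $\cC^t=[-1,1]$ and margin $1/\Delta$.
\label{th_lower}
\end{theorem}
\begin{proof}
See Appendix~\ref{app_lower}.
\end{proof}

For $\Delta\geq T$, the minimax regret of integer programs with costs in $[0,1]$ is therefore
\[
\Theta\big(\min\{T,\sqrt{mT\log\Delta}\}\big),
\]
both with two past instances and with known distributions. The same holds for convex programs with margin $1/\Delta$. For smaller $\Delta$, the upper and lower bounds differ by a factor $O(\sqrt{\log T})$.

\section{Discussion}
\label{sec_disc}

\subsection{Dependent stages}

Energy consumption is correlated over time, which violates Assumption~\ref{ass}. Following a standard device for dependent variables~\cite{Janson}, we divide the stages into classes within which the costs are almost independent. Different classes may depend on each other arbitrarily.

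\begin{theorem}
Let $\cF$ have a summary of size $N$, and let $f$ be a random instance with costs in $[0,1]$. Suppose that we are given a partition of $\cT$ into $\chi$ classes such that, for each class $\cK$, the distribution of $f^{\cK}$ is within total variation distance $\beta$ of the product of its marginals. Given three independent copies of $f$, an online algorithm can be always feasible with regret at most
\[
5\sqrt{\chi T\ln N}+7\beta T.
\]
\label{th_dep}
\end{theorem}
\begin{proof}
See Appendix~\ref{app_dep}.
\end{proof}

For example, let $f^t$ be a function of the state at time $t$ of an unknown and possibly inhomogeneous Markov chain. Suppose that the distributions reached in $\tau$ steps from any two states are always within distance $1/2$. After $\chi:=\tau\lceil2\log_2T\rceil$ steps, they are then within distance $T^{-2}$. The residue classes modulo $\chi$ thus have $\beta\leq1/T$, and the regret is $O(1+\sqrt{\tau T\log T\log N})$.

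\subsection{A single past instance}

Lemma~\ref{lemma_info} allows biased bits and any second instance. Using the zero instance in that role gives a weaker, but still sublinear, bound from one past instance.

\begin{proposition}
Let $N\geq2$, let the costs lie in $[0,1]$, and let the distribution of $(p,f)$ be invariant under exchanging $p^t$ and $f^t$ at any one stage. Given only $p$, an online algorithm can be always feasible with regret at most $3(2T^2\ln N)^{1/3}$.
\label{prop_one}
\end{proposition}
\begin{proof}
See Appendix~\ref{app_one}.
\end{proof}

We do not know whether one past instance suffices for the optimal rate.

\subsection{Limitations}

Our bounds are useful when $\ln N$ is small compared to $T$. The battery and inventory problems in the experiments of~\cite{ODDO} have a storage constraint at every stage, so Corollary~\ref{col_convex} says nothing about them. By Theorem~\ref{th_lower}, any sublinear guarantee with that many constraints has to use their particular structure.

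The running time is exponential in $m$. For integer programs, a fully polynomial algorithm is not to be expected, since finding any feasible solution is NP-hard. For convex programs, we leave open whether the bound of Corollary~\ref{col_convex} can be attained in polynomial time. Finally, if the distributions drift between past and present, then the output remains feasible, but we make no claim about its regret.

\section{Conclusions}
\label{sec_concl}

ODDO is based on the idea that a few numbers learned from the past can coordinate many sequential decisions. We have shown that this idea is valid for every problem whose stages interact through a small summary, whether or not Lagrange multipliers exist. With independent stage costs, two past instances give exact feasibility and regret $O(\sqrt{T\log N})$, and knowledge of the distributions does not improve this rate in the worst case. The main remaining questions concern a single past instance, drifting distributions, and faster algorithms for convex problems.

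\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop_time}}
\label{app_time}

There are at most $2^d<2TN^2$ allowed sets, and each is evaluated for two functions. The proof of feasibility is unchanged. For fixed generators, the allowed sets form a group under symmetric difference, so the proof of Lemma~\ref{lemma_stat} is unchanged as well. It remains to replace Lemma~\ref{lemma_reject}.

We use the notation of its proof, condition on $\alpha$ and $\sigma^{<t}$, and identify sets with binary vectors. Let $\hat P_0$ and $\hat P_1$ be the distributions of the record for $\sigma^t=0$ and $\sigma^t=1$ when the future bits range uniformly over the coset of $\sigma^{>t}$. Given the generators and this coset, $\sigma^{>t}$ is uniform on the coset. Hence the calculation in~\eqref{eq_rho} gives $\E[\rho_t^2]\leq\E[D(\hat P_0,\hat P_1)]$.

The costs before stage $t$ are fixed by the conditioning. By Lemma~\ref{lemma_local} applied to $\cA_{<t}$, the record therefore takes at most $N^2$ values. The $2^d$ vectors obtained by adding a subfamily of the generators to $\sigma^{>t}$ are uniform and pairwise independent, and they cover the coset evenly. Thus $\hat P_i(r)$ has mean $P_i(r)$ and variance at most $P_i(r)/2^d$. For the Hellinger distance $\eta(P,Q):=\|\sqrt P-\sqrt Q\|_2$, it follows that
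\[
\E[\eta(\hat P_i,P_i)^2]\leq\E\sum_{r:\,P_i(r)>0}\frac{(\hat P_i(r)-P_i(r))^2}{P_i(r)}\leq\frac{N^2}{2^d}\leq\frac1T.
\]
Comparing term by term shows that $\eta^2\leq D\leq2\eta^2$. By the triangle inequality for $\eta$,
\[
D(\hat P_0,\hat P_1)\leq6\big(D(P_0,P_1)+\eta(\hat P_0,P_0)^2+\eta(\hat P_1,P_1)^2\big).
\]
The second inequality in~\eqref{eq_total} now gives $\sum_t\E[\rho_t^2]\leq96\ln N+12\leq121\ln N$. We conclude as in the proof of Theorem~\ref{th_main}.\qed

\subsection{Proof of Theorem~\ref{th_lower}}
\label{app_lower}

Let $L:=1+\lfloor\log_2\Delta\rfloor$, $k:=\min\{mL,\lfloor T/4\rfloor\}$, and $n:=\lfloor T/(2k)\rfloor$. Then $n\geq2$ and $n\geq T/(4k)$. We form $k$ consecutive blocks of $2n$ stages. Any remaining stages have zero cost and appear in no equation. The first $n$ stages of a block have cost $|x|/4$. The last $n$ stages have cost $|x-\zeta^t|/2$, where the $\zeta^t$ are independent uniform signs.

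We divide the blocks into at most $m$ groups of at most $L$ blocks. For a group whose blocks are numbered $1,\ldots,\ell$ in order of time, we impose the equation
\[
\sum_{j=1}^{\ell}2^{\ell-j}\sum_{t\in\text{block }j}x^t=0.
\]
The argument below applies to both choices of $\cC^t$. In the convex case, we divide each equation by its largest coefficient. The kept column of each equation is then its last variable, whose coefficient is at least $1/\Delta$, so $x_0=0$ certifies margin $1/\Delta$.

Consider one group and let $S_j$ be the sum of the signs in block $j$. In hindsight, we can set $x^t=\zeta^t$ in the second part of each block and cancel $S_j$ in the first part. The optimal cost of the group is thus at most $\sum_j|S_j|/4$.

For an online solution, let $U_j$ and $S_j+U_j'$ be the sums of the decisions in the first and second part of block $j$. Define
\[
Q_0:=0,\qquad Y_j:=2Q_{j-1}+U_j,\qquad Q_j:=Y_j+S_j+U_j'.
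\]
Feasibility means that $Q_\ell=0$. By the triangle inequality, the cost of block $j$ is at least
\[
\tfrac14|U_j|+\tfrac12|U_j'|\ \geq\ \tfrac12|Q_{j-1}|-\tfrac14|Y_j|+\tfrac12|Y_j+S_j|-\tfrac12|Q_j|.
\]
The terms involving $Q$ cancel in the sum over $j$. The value $Y_j$ is fixed before the signs of block $j$ are revealed and is therefore independent of $S_j$. Since $S_j$ is symmetric, $\E|Y_j+S_j|=\E\max\{|Y_j|,|S_j|\}$. The regret of the group is therefore at least
\[
\sum_j\E\Big[\tfrac12\max\{|Y_j|,|S_j|\}-\tfrac14|Y_j|-\tfrac14|S_j|\Big]
=\frac14\sum_j\E\big||Y_j|-|S_j|\big|
\geq\frac\ell8\,\E\big||S|-|S'|\big|,
\]
where $S$ and $S'$ are independent sums of $n$ uniform signs. The last step is the triangle inequality, applied conditionally on $Y_j$.

The ratio $\E\big||S|-|S'|\big|/\sqrt n$ is positive for each $n\geq2$. Its limit inferior is positive by the central limit theorem and Fatou's lemma. Hence it is bounded below by a constant $\kappa_0>0$. Summing over the groups gives regret at least $\kappa_0k\sqrt n/8\geq\kappa_0\sqrt{kT}/16$. The theorem follows since $L\geq\frac12\log_2(2\Delta)$ and $\lfloor T/4\rfloor\geq T/8$.\qed

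\subsection{Proof of Theorem~\ref{th_dep}}
\label{app_dep}

Call the three copies $o$, $p$, and $q$. For a class $\cK$ and a value $w$ that $w_{\cK}$ takes on $\cF$, let $\OPT_{\cK}(w,f)$ be the least cost of a partial solution on $\cK$ with summary $w$. Put $\hat w_{\cK}:=w_{\cK}(X(o))$.

On each class, we run Algorithm~\ref{alg} with past instances $p^{\cK}$ and $q^{\cK}$, where the feasible set consists of the partial solutions with summary $\hat w_{\cK}$. Each of these is completed by $X(o)$ to a member of $\cF$. Hence the functions $w_{\cA}$ with $\cA\subseteq\cK$ form a summary of size at most $N$. Substituting the outputs into $X(o)$ class by class shows that the combined output is feasible.

We have $\sum_{\cK}\OPT_{\cK}(\hat w_{\cK},o)=\OPT(o)$ and $\E[\OPT(o)]=\E[\OPT(f)]$. The regret is therefore at most the sum over all classes of
\[
\E\Big[\sum_{t\in\cK}f^t(\hat x^t)-\OPT_{\cK}(\hat w_{\cK},f)\Big]
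+\E\max_w\big(\OPT_{\cK}(w,f)-\OPT_{\cK}(w,o)\big).
\]

For the first term, we condition on $o$. Under product distributions for $p^{\cK}$, $q^{\cK}$, and $f^{\cK}$, Theorem~\ref{th_main} bounds it by $4\sqrt{|\cK|\ln N}$. The integrand lies in $[0,|\cK|]$, so returning to the true distributions adds at most $3\beta|\cK|$.

For the second term, we first use product distributions for $f^{\cK}$ and $o^{\cK}$. Each of the at most $N$ differences $M_w$ in the maximum has mean zero. It is a function of $2|\cK|$ independent variables, and changing one of them changes it by at most~1. The bounded differences inequality~\cite[Section~6.1]{BLMbook} gives $\E e^{\theta M_w}\leq e^{\theta^2|\cK|/4}$ for all $\theta>0$. Hence
\[
\E\max_wM_w\leq\inf_{\theta>0}\Big(\frac{\ln N}\theta+\frac{\theta|\cK|}4\Big)=\sqrt{|\cK|\ln N}.
\]
The maximum lies in $[-|\cK|,|\cK|]$, so returning to the true distributions adds at most $4\beta|\cK|$. The theorem follows from $\sum_{\cK}\sqrt{|\cK|}\leq\sqrt{\chi T}$.\qed

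\subsection{Proof of Proposition~\ref{prop_one}}
\label{app_one}

Let $\epsilon:=(2\ln N/T)^{1/3}$. If $\epsilon\geq1$, any feasible solution meets the bound. Otherwise, we draw the halves as before and draw independent bits $\sigma^t$ with $\Pr[\sigma^t=1]=\epsilon$. Each half keeps its own copy of $\sigma$ and of $a:=p$. Its scenario is $a$ with the cost of every stage with $\sigma^t=1$ replaced by zero, and it follows the optimal solution of this scenario.

Consider a stage $t$ of the half, with current record $r$. Let $P_\phi$ be the distribution of the record when stage $t$ has cost $\phi$ and $\sigma^{>t}$ is redrawn from its product distribution $\nu$. If $\sigma^t=1$, we make no update. If $\sigma^t=0$, then with probability $\min\{1,P_{f^t}(r)/P_{a^t}(r)\}$ we set $a^t:=f^t$ and redraw $\sigma^{>t}$ from $\nu$ conditionally on the record being $r$. Both halves start from the same scenario and preserve their records, so the output is feasible.

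As before, we regard the update as an exchange of $a^t$ and $c^t=f^t$. For future bits $s$ before and $s'$ after an update, the transition probability multiplied by $\nu(s)$ equals
\[
\frac{\nu(s)\nu(s')}{\max\{P_{a^t}(r),P_{c^t}(r)\}}.
\]
This expression is the same for the reverse transition, so the joint distribution of $(a,c,\sigma)$ is preserved. The expected scenario costs of the decisions therefore sum to the expected optimal value of the initial scenario. This is at most $\E[\OPT(f)]$, since costs are nonnegative. A stage adds at most~1 to its scenario cost, and only if $\sigma^t=1$ or the stage is rejected.

Let $P_{\mathbf 0}$ denote $P_\phi$ for the zero function; it depends on neither $a^t$ nor $c^t$. By the triangle inequality and exchangeability, the probability of a rejection at stage $t$ is
\[
(1-\epsilon)\,\E[\TV(P_{a^t},P_{c^t})]\leq2(1-\epsilon)\,\E[\TV(P_{a^t},P_{\mathbf 0})].
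\]
Given $a$ and $\sigma^{<t}$, the record has distribution $\bar P:=(1-\epsilon)P_{a^t}+\epsilon P_{\mathbf 0}$. By Pinsker's inequality, its mutual information with $\sigma^t$ is
\[
(1-\epsilon)\,\mathrm{KL}(P_{a^t}\|\bar P)+\epsilon\,\mathrm{KL}(P_{\mathbf 0}\|\bar P)\geq2\epsilon(1-\epsilon)\,\TV(P_{a^t},P_{\mathbf 0})^2.
\]
We apply Lemma~\ref{lemma_info} to both halves, with $\alpha_0=a$ and with $\alpha_1$ the zero instance. This gives
\[
\sum_{t\in\cT}\E[\TV(P_{a^t},P_{\mathbf 0})^2]\leq\frac{2\ln N}{\epsilon(1-\epsilon)}.
\]
By the Cauchy--Schwarz inequality, the regret is at most $\epsilon T+2\sqrt{2T\ln N/\epsilon}=3\epsilon T$.\qed

\end{document}
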